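# From Independent Sets to Regret: On the Computational Price of Side-Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning with side-observations, where a known sequence of graphs specifies which rewards each action reveals in each round. The graph parameters that govern the regret are NP-hard to approximate, yet the standard regret bounds are attained by efficient algorithms. We show that once the graphs may change, efficiency has a polynomial price, and we determine this price for i.i.d. rewards. On every sequence of $T$ graphs with minimax regret $R$, a single polynomial-time algorithm has regret
$$\tilde O\left(\min\{R^{7/6},\,R^{2/3}T^{1/3}\}\right).$$
Unless $\mathrm{NP}=\mathrm{RP}$, the exponent cannot be improved at any point between $R=\sqrt T$ and $R=T$, even for undirected graphs that change only twice. In particular, the best worst-case ratio between the regret of an efficient learner and the minimax regret has exponent exactly $1/9$ in $T$.

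## 1 Introduction

In each of $T$ rounds, a learner chooses one of $k$ actions and collects its reward. In the experts setting it then sees all the rewards, and in the bandit setting it sees only its own. Mannor and Shamir [16] connected the two settings through a sequence of graphs $G_1,\ldots,G_T$, known in advance, in which choosing an action reveals the rewards of its neighbors. We call such a sequence a *schedule*.

Computational complexity plays a curious role in their work. Their first algorithm, ExpBan, needs a small clique partition, which is NP-hard to find. Their second algorithm, ELP, has a better guarantee in terms of the independence numbers $\alpha(G_t)$. These numbers are just as hard to approximate, but the exploration of ELP only requires a linear program. A comment in the arXiv source of [16] raises the possibility that optimal regret is nevertheless hard to attain. Later work gave evidence against this: on every fixed graph, linear programming comes within logarithmic factors of the minimax regret [14].

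We ask the same question for changing graphs, with rewards that are i.i.d. across rounds. An observation made now is then still useful later, so a learner who knows the schedule can prepare for it. Our benchmark is the minimax regret $R^*$ of the given schedule.

For example, an advertiser may run a short pilot study before a campaign. During the pilot, each user can be surveyed about one product category. During the campaign, an ad gives information only about similar ads. The pilot is best spent on a category that will be difficult to learn about later. Similarly, the operator of a sensor network who knows that its coverage is about to be reconfigured must decide what to measure beforehand.

Making such decisions well is NP-hard. On the other hand, the damage caused by a lack of computing power is limited, and we find the limit exactly. Our contributions are the following.

- We give an efficient algorithm, ELA, with regret $\tilde O(\min\{(R^*)^{7/6},(R^*)^{2/3}T^{1/3}\})$ on every schedule of directed graphs. It does not need to know $R^*$. In contrast, an algorithm that does not look at future graphs can have linear regret when $R^*=\tilde O(T^{2/3})$.
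- We prove a matching lower bound for all efficient learners, assuming only $\mathrm{NP}\neq\mathrm{RP}$. For every $\theta\in(1/2,1)$, the best regret exponent attainable in polynomial time on schedules with $R^*\le T^\theta$ is
$$\varphi(\theta)=\min\left\{\frac{7\theta}{6},\ \frac{2\theta+1}{3}\right\}.$$
The gap is widest at $\theta=2/3$, where $\varphi(\theta)=7/9$.
- We show that the gap requires sources of information that expire. If edges are added but never removed, a variant of ELA has regret $\tilde O(R^*)$.

### 1.1 Related Work

For adversarial rewards, the bounds of [16] were extended to directed graphs [2] and to graphs without self-loops [1], and their logarithmic factors were refined in [9]. The stochastic case was introduced in [7] and developed in [6, 17, 21]. Stochastic guarantees for changing graphs, such as those of [8, 18], are stated through independence numbers and related quantities. They are not relative to the minimax regret of the schedule.

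The closest work is that of Kocák and Carpentier [14], who characterize the regret of each fixed graph and horizon up to logarithmic factors. They separate exploration inside a set of good actions from exploration outside it. Our linear program is a time-dependent version of theirs. The idea of extracting an allocation from a low-regret learner by a change of measure also appears in [21]. Action elimination is due to [10], and was combined with linear programming in [6]. The new ingredients in our algorithm are the choice of when to commit to an allocation and how much of it to execute.

Hardness under worst-case assumptions is known for reinforcement learning with linear value functions [13], structured bandits [5] and robust bandits [15]. Blanc et al. [4] derive computational-statistical tradeoffs for PAC learning and mistake bounds from NP-hardness. Those problems have exponentially large domains or implicitly described structure. In ours, the actions and graphs are listed explicitly, the mean rewards are unrestricted, and finding the best action given the means is trivial.

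As in [5], our reduction runs the learner on uninformative feedback. It then prunes a self-reduction tree, a classical technique from the study of sparse and selective sets [11, 19]. It also uses the inapproximability of independent sets [12, 22] and the isolation theorem of Valiant and Vazirani [20].

## 2 Problem Setting

Let $k,T\ge2$ and $[k]=\{1,\ldots,k\}$. A schedule $\mathbf G=(G_1,\ldots,G_T)$ is a sequence of directed graphs on $[k]$. We write $N_j(t)$ for the set of actions with an edge to $j$ in $G_t$. In round $t$ the learner chooses an action $i_t$, earns $g_{i_t}(t)$, and observes $g_j(t)$ for exactly those $j$ with $i_t\in N_j(t)$. In [16] every action has a self-loop. Our upper bounds do not need this assumption, and our lower bound satisfies it.

The reward vectors $g(t)\in\{0,1\}^k$ are drawn independently from an unknown distribution $\nu$. (Rewards in $[0,1]$ reduce to this case by randomized rounding.) Let $\mu_j$ be the mean reward of action $j$, and let $\Delta_j=\max_i\mu_i-\mu_j$ be its gap. For a learner $\mathcal A$, define
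$$\mathrm{Reg}(\mathcal A,\mathbf G)=\sup_\nu\ \mathbb E\sum_{t=1}^T\Delta_{i_t},\qquad R^*(\mathbf G)=\inf_{\mathcal A}\mathrm{Reg}(\mathcal A,\mathbf G).$$
The infimum is over all learners, regardless of running time. The first round alone shows that $R^*(\mathbf G)\ge1/2$.

A learner is *efficient* if it is a single randomized algorithm that receives $\mathbf G$ as input and always runs in total time polynomial in $k$ and $T$. The notation $\tilde O$ hides powers of $\log(kT)$. Finally, let
$$F(x)=\min\{x^{7/6},\,x^{2/3}T^{1/3}\}.$$
The function $F$ is increasing, $F(x)/x^2$ is decreasing, and $F(T^\theta)=T^{\varphi(\theta)}$. Moreover, $F(x)\le T^{1/9}x$ for all $x>0$, and $F(x)\ge x$ for $x\in[1,T]$.

## 3 The ELA Algorithm

ELA ("Elimination with Look-Ahead") maintains a set $A_t$ of actions that may still be optimal, together with a bound $D_t$ on their gaps. From time to time it reserves parts of future rounds for exploring this set.

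For $A\subseteq[k]$, integers $s<\tau\le T$ and a *budget* $r>0$, an *$(A,s,\tau,r)$-plan* is a nonnegative array $(x_{t,i})_{s<t\le\tau,\ i\in[k]}$ such that
$$\sum_i x_{t,i}\le1\ \ \text{for all }t,\qquad \sum_t\sum_{i\notin A}x_{t,i}\le r,\qquad \sum_t\sum_{i\in N_j(t)}x_{t,i}\ge\Big(\frac{\tau}{r}\Big)^2\ \ \text{for all }j\in A.\tag{1}$$
A plan estimates every action of $A$ to accuracy about $r/\tau$ by round $\tau$, and leaves $A$ at most $r$ times in expectation. Finding a plan is a linear program.

Let $\mathcal D=\{1,2,4,\ldots\}\cap[1,T]$, let $P$ be the number of pairs $s<\tau$ in $\mathcal D$, and let $\Lambda=2\ln(kT)$.

---

**Algorithm 1: The ELA Algorithm**

**Input:** the schedule $\mathbf G$. Set $A_0=[k]$ and $D_0=1$. All arrays $z^{s,\tau}$ are initially zero, and remain zero outside the rounds $s<t\le\tau$.

For $t=1,\ldots,T$:

1. Choose each action $i$ with probability $\frac1P\sum_{s<\tau}z^{s,\tau}_{t,i}$. With the remaining probability, choose the first action of $A_{t-1}$.
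2. Let $O_j(t)$ be the number of observations of $j$ so far, let $\hat\mu_j$ be their average, and let $c_j=\min\{1,\sqrt{\Lambda/O_j(t)}\}$. If $O_j(t)=0$, use $\hat\mu_j=0$ and $c_j=1$. Set
$$A_t=\Big\{j\in A_{t-1}:\ \hat\mu_j+c_j\ge\max_{i\in A_{t-1}}(\hat\mu_i-c_i)\Big\},\qquad D_t=\min\Big\{1,\ 4\max_{j\in A_t}c_j\Big\}.$$
3. If $|A_t|=1$, stop and play that action in all remaining rounds.
4. If $t\in\mathcal D$, do the following for each $\tau\in\mathcal D$ with $\tau>t$. Find the least $r\in\mathcal D$ with $r\le\tau/\sqrt t$ for which an $(A_t,t,\tau,r)$-plan $x$ exists. If there is one, store
$$z^{t,\tau}=\lambda x,\qquad\text{where }\ \lambda=\min\Big\{1,\ \frac{F(r)}{\tau D_t}\Big\}.$$

---

The algorithm solves $O(\log^3T)$ linear programs with at most $kT$ variables each, so it is efficient. We ignore numerical rounding, which affects only constants.

### 3.1 General Schedules

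**Theorem 1.** *There is a universal constant $C$ such that for every schedule $\mathbf G$,*
$$\mathrm{Reg}(\mathrm{ELA},\mathbf G)\le C\,F\big(R^*(\mathbf G)\big)\log^4(kT).$$

All proofs are in the appendix. Here we explain where the exponents come from, ignoring logarithms and writing $R$ for a constant multiple of $R^*$.

The existence of a learner with regret $R^*$ implies that for every set $A$, some allocation collects $2(\tau/R)^2$ observations of each action of $A$ by round $\tau$. We can find such an allocation even though we cannot find the learner. The difficulty is that we do not initially know which set $A$ will matter.

The first $s$ rounds supply at most $s$ observations of any action. We can therefore wait until round $s=(\tau/R)^2$ before committing, and lose only half of the allocation. At that point the surviving gaps may still be as large as $D_s$, so executing the whole plan could cost $\tau D_s$. Executing a fraction $\lambda$ of it costs $\lambda\tau D_s$, and the reduced accuracy costs $R/\sqrt\lambda$. Balancing the two gives $(R^2\tau D_s)^{1/3}$.

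There are now two bounds on $\tau D_s$. The trivial bound $\tau D_s\le T$ gives $R^{2/3}T^{1/3}$. The earlier plans guarantee $D_s\le\sqrt{R/s}$, or $\tau D_s\le R^{3/2}$, which gives $R^{7/6}$.

### 3.2 Growing Schedules

Call a schedule *growing* if every edge of $G_t$ is also an edge of $G_{t+1}$. An allocation can then be shifted to later rounds without losing any observations, so there is no need to commit early. We modify step 4 by considering only $\tau=2t$, allowing every budget $r\in\mathcal D$ with $r\le2t$, and taking $\lambda=1$. The plans no longer overlap, so we also set $P=1$.

**Theorem 2.** *On every growing schedule $\mathbf G$, this variant has regret $O\big(R^*(\mathbf G)\log^{3/2}(kT)\big)$.*

For a fixed graph with self-loops, a guarantee of this kind already follows from [14].

## 4 Lower Bound

The next theorem shows that both exponents in Theorem 1 are intrinsic to efficient learning.

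**Theorem 3.** *Fix $\theta\in(1/2,1)$ and $\epsilon>0$. Suppose that an efficient learner has regret $O(T^{\varphi(\theta)-\epsilon})$ on all schedules with $R^*(\mathbf G)\le T^\theta$. Then $\mathrm{NP}=\mathrm{RP}$.*

*This holds even if the guarantee is required only when the graphs are undirected, contain all self-loops and change at most twice, and $k\le T^{5/4}$. If $\theta\le6/11$, we may further require $k\le T$.*

The construction follows the pilot study described in the introduction. The actions are divided into $2W$ groups, and in each of $W$ pilot rounds the learner can inspect one group. After the pilot, one group contains a large independent set, while all the others are densely connected. An unrestricted learner identifies the difficult group in advance and devotes the pilot to it.

We show that every learner with small regret must visit this group during the pilot, even if it sees nothing but zero rewards. It thereby narrows $2W$ graphs down to $W$ while keeping the one with a large independent set. Repeating this step finds satisfying assignments.

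Taking $\theta=2/3$ and combining Theorems 1 and 3 gives the following.

**Corollary 4.** *There is an efficient learner with regret $\tilde O\big(\min\{T^{1/9}R^*,(R^*)^{7/6}\}\big)$ on every schedule. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner guarantees $\tilde O(T^{1/9-\epsilon}R^*)$ or $\tilde O((R^*)^{7/6-\epsilon})$ for any $\epsilon>0$.*

## 5 Examples

Our first example shows that looking ahead is essential. Let $W=\lfloor T^{2/3}\rfloor$, and take $2W$ groups of $2T$ actions each. In the first $W$ rounds the groups are disjoint cliques. Afterwards, the actions of one group $h^*$ have only self-loops, and all other actions form a single clique. A learner can spend the first $W$ rounds on $h^*$ and keep only its empirically best action. The remaining graph has independence number $2$, so $R^*=\tilde O(T^{2/3})$, and Theorem 1 gives ELA regret $\tilde O(T^{7/9})$.

Now take any learner whose behavior in the first $W$ rounds does not depend on $h^*$, such as ELP. Choose $h^*$ uniformly, give reward $1$ to a uniformly chosen action in it, and give reward $0$ to all other actions. With probability at least $1/2$, the learner misses $h^*$ in the first $W$ rounds. Given this, it never finds the good action with probability at least $1/2$. Its regret is therefore at least $T/4$.

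Second, consider the schedules of Theorem 3 for $\theta$ near $2/3$. The difficult group can no longer be recognized efficiently. The graph after the pilot has a dominating set of size about $T^{1/3}$, and exploring through this set before committing gives regret about $(T^{1/3})^{1/3}T^{2/3}=T^{7/9}$. For an unrestricted learner, the pilot improves this to about $T^{2/3}$. For an efficient learner, in the worst case over these schedules, it does not improve the exponent at all.

Third, let $\theta$ approach $1/2$. The schedules of Theorem 3 then have fewer actions than rounds, and their minimax regret is almost as small as in the experts setting. Still, no efficient learner guarantees regret $O(T^{7/12})$ on them unless $\mathrm{NP}=\mathrm{RP}$.

## 6 Discussion

We determined, at the level of exponents, how much of the value of side-observations can be extracted in polynomial time when the schedule is known and the rewards are i.i.d.

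Several questions remain. First, our benchmark is the minimax regret for i.i.d. rewards. The separation relies on storing information for later use, and it does not establish a polynomial gap relative to the adversarial minimax regret. Second, our bounds are tight in terms of $R^*$ and $T$, but we do not know the tradeoff when $k$ is prescribed to be a small power of $T$. Third, the hardness comes from having to commit to exploration early. It would be interesting to find the corresponding tradeoff when the commitment is imposed by a limited number of batches on a fixed graph.

## A Proofs

We use the following standard change of measure (see [3]). Suppose two reward distributions have independent coordinates and differ only in action $j$, whose mean is $1/2$ under the first and $1/2\pm\eta$ under the second, with $\eta\le1/4$. Let $\mathbb P_0$ and $\mathbb P_j$ be the laws of a learner's history, and let $O_j$ be its number of observations of $j$. The chain rule gives
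$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=-\tfrac12\ln(1-4\eta^2)\,\mathbb E_0O_j\le4\eta^2\,\mathbb E_0O_j.$$
By Pinsker's inequality, the total variation distance satisfies
$$\mathrm{TV}(\mathbb P_0,\mathbb P_j)\le\eta\sqrt{2\,\mathbb E_0O_j}.\tag{2}$$

### A.1 Proof of Theorem 1

Let $R$ be the least power of two that is at least $64R^*(\mathbf G)$, so that $32\le R\le128R^*(\mathbf G)$. We need two lemmas. The first extracts allocations from a near-minimax learner, and the second collects the probabilistic properties of ELA.

**Lemma 1.** *Let $|A|\ge2$, and let $\tau$ be an integer with $R\le\tau\le T$. There is a nonnegative array $(y_{t,i})_{t\le\tau,\,i\in[k]}$ with $\sum_iy_{t,i}=1$ for all $t$, such that*
$$\sum_{t\le\tau}\sum_{i\notin A}y_{t,i}\le R,\qquad\sum_{t\le\tau}\sum_{i\in N_j(t)}y_{t,i}\ge2\Big(\frac\tau R\Big)^2\quad\text{for all }j\in A.$$
*In particular, $2(\tau/R)^2\le\tau$.*

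*Proof.* Fix a learner with worst-case regret at most $R/32$. Gaps are nonnegative, so the same bound holds over the first $\tau$ rounds, and we consider only those rounds. Let $\nu_0$ give independent Bernoulli$(1/2)$ rewards to the actions of $A$, and reward $0$ to the others. Define $y_{t,i}=\mathbb P_0(i_t=i)$. Each action outside $A$ has gap $1/2$, which proves the first inequality.

Fix $j\in A$, let $M_j$ be the number of times it is played, and set $\eta=R/(8\tau)\le1/8$. Note that $R/32=\eta\tau/4$. We construct an alternative distribution as follows.

- If $\mathbb E_0M_j\le\tau/2$, raise the mean of $j$ to $1/2+\eta$. Every other action now has gap at least $\eta$, so $\mathbb E_jM_j\ge3\tau/4$.
- Otherwise, lower the mean of $j$ to $1/2-\eta$. Since $|A|\ge2$, action $j$ now has gap $\eta$, so $\mathbb E_jM_j\le\tau/4$.

In both cases the expectation of $M_j/\tau\in[0,1]$ changes by at least $1/4$. By (2),
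$$\sum_{t\le\tau}\sum_{i\in N_j(t)}y_{t,i}=\mathbb E_0O_j\ge\frac1{32\eta^2}=2\Big(\frac\tau R\Big)^2.$$
The last claim follows because $O_j\le\tau$. ∎

Let $q_t$ be the conditional distribution of $i_t$ under ELA, given the past. Let $T'$ be the round at which ELA stops in step 3, with $T'=T$ if it never does. Set $w=8\sqrt{\Lambda P}\ge1$. Observe that $A_t$ and $D_t$ are nonincreasing in $t$.

**Lemma 2.** *With probability at least $1-1/T$, both of the following hold.*

*(a) If a plan for $(s,\tau)$ is stored with budget $r$ and factor $\lambda$, and $\tau\le T'$, then $D_\tau\le wr/(\tau\sqrt\lambda)$.*

*(b) With the last sum ranging over the stored plans and their parameters,*
$$\sum_{t=1}^T\sum_iq_t(i)\Delta_i\le\sum_{t=1}^{T'}D_{t-1}+\frac1P\sum_{(s,\tau)}(\lambda\tau D_s+r).$$

*Proof.* Whether $j$ is observed in round $t$ is decided independently of $g(t)$, so the successive observations of $j$ are i.i.d. By Hoeffding's inequality and a union bound over actions and sample sizes,
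$$|\hat\mu_j-\mu_j|\le c_j\quad\text{for all }j\text{ and all rounds},\tag{3}$$
except with probability $2kTe^{-2\Lambda}$.

Let $\Pi_j(t)=\sum_{u\le t}\sum_{i\in N_j(u)}q_u(i)$. A Bernoulli variable $X$ with mean $p$ satisfies $\mathbb Ee^{-X}\le e^{-p/2}$. Hence $\exp(\Pi_j(t)/2-O_j(t))$ is a supermartingale. By its maximal inequality,
$$O_j(t)\ge\Pi_j(t)/2-\Lambda\quad\text{for all }j,t,\tag{4}$$
except with probability $ke^{-\Lambda}$. The two failure probabilities sum to at most $1/T$. Assume that (3) and (4) hold.

For (a), we claim that $c_j\le2\sqrt{\Lambda/\Pi_j(t)}$ in round $t$. This follows from (4) if $\Pi_j(t)\ge4\Lambda$, and from $c_j\le1$ otherwise. By (1), every $j\in A_\tau\subseteq A_s$ has $\Pi_j(\tau)\ge\lambda(\tau/r)^2/P$. Substituting this in the definition of $D_\tau$ proves (a).

For (b), (3) implies that an optimal action $j^*$ is never eliminated. In particular, the rounds after $T'$ incur no regret. For $j\in A_t$, the elimination rule and (3) give $\Delta_j\le2c_j+2c_{j^*}$, and so $\Delta_j\le D_t$. The default action in round $t$ therefore contributes at most $D_{t-1}$. A stored plan places mass at most $\lambda\tau$ on $A_s$, where gaps are at most $D_s$, and mass at most $r$ elsewhere, where gaps are at most $1$. Each plan has weight $1/P$, which proves (b). ∎

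*Proof of Theorem 1.* If $R>T$, the regret is at most $T=F(T)\le F(R)$. Assume that $R\le T$, so $R\in\mathcal D$. Let $\rho=F(R)/R$. Then
$$\rho\ge1,\qquad\rho^3R=\min\{R^{3/2},T\}.\tag{5}$$
We work on the event of Lemma 2.

We first bound the budgets. Consider step 4 for a pair $(s,\tau)$, at which point $|A_s|\ge2$. Suppose that $R\le\tau/\sqrt s$. Apply Lemma 1 to $A_s$ and delete the first $s$ rounds of the array. Each action of $A_s$ retains at least $2(\tau/R)^2-s\ge(\tau/R)^2$ expected observations, so we obtain an $(A_s,s,\tau,R)$-plan. Thus a plan is stored, and its budget is at most $R$. If instead $R>\tau/\sqrt s$, all permitted budgets are smaller than $R$. Every stored plan therefore has $r\le R$, and
$$\lambda\tau D_s+r\le F(r)+r\le2F(R).\tag{6}$$

Next we bound $D_\tau$. Let $\tau\in\mathcal D$ with $R\le\tau\le T'$, and put $s=(\tau/R)^2$. This is a power of two, and $s<\tau$ by Lemma 1. Since $R=\tau/\sqrt s$, a plan for $(s,\tau)$ is stored with some budget $r\le R$. As $F(x)/x^2$ is decreasing,
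$$\lambda\Big(\frac\tau r\Big)^2=\min\Big\{\frac{\tau^2}{r^2},\ \frac{\tau F(r)}{r^2D_s}\Big\}\ge\min\Big\{\frac{\tau^2}{R^2},\ \frac{\rho\tau}{RD_s}\Big\}.$$
Lemma 2(a) now yields the recursion
$$D_\tau\le w\max\left\{\frac R\tau,\ \sqrt{\frac{RD_s}{\rho\tau}}\right\},\qquad s=\Big(\frac\tau R\Big)^2.\tag{7}$$

We apply (7) twice. Using only $D_s\le1$ and $\rho\ge1$, we get $D_\tau\le w\sqrt{R/\tau}$. This is trivially true for $\tau<R$ as well, so it holds at every time in $\mathcal D\cap[1,T']$. Applying it at time $s$ and using (5),
$$\tau D_s\le\min\{T,\ w\tau\sqrt{R/s}\}=\min\{T,\ wR^{3/2}\}\le w\rho^3R.$$
Substituting this back into (7) gives
$$D_\tau\le w^{3/2}\,\frac{\rho R}{\tau}=w^{3/2}\,\frac{F(R)}\tau,\tag{8}$$
which is again trivial for $\tau<R$.

For every $2\le t\le T'$ there is a $\tau\in\mathcal D$ with $t/2\le\tau\le t-1$. Hence (8) gives $D_{t-1}\le2w^{3/2}F(R)/t$, and this also holds for $t=1$. The failure event of Lemma 2 contributes at most $1$ to the expected regret. By Lemma 2(b) and (6),
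$$\mathrm{Reg}(\mathrm{ELA},\mathbf G)\le2w^{3/2}F(R)(1+\ln T)+2F(R)+1.$$
Finally, $w=O(\log^{3/2}(kT))$ and $F(R)\le128^{7/6}F(R^*(\mathbf G))$. ∎

### A.2 Proof of Theorem 2

Define $R$ as before. Lemma 2 and its proof apply unchanged, with $P=1$ and $w=8\sqrt\Lambda$.

Consider a pair $(s,2s)$. If $s\ge R$, apply Lemma 1 to $A_s$ with horizon $s$, and shift the array $s$ rounds later. Since $N_j(t)\subseteq N_j(t+s)$, the result is an $(A_s,s,2s,2R)$-plan. Thus a plan is stored with budget at most $2R$. If $s<R$, every permitted budget is smaller than $2R$.

Lemma 2(a) gives $D_\tau\le2wR/\tau$ for all $\tau\in\mathcal D$ with $2R\le\tau\le T'$, and this bound is trivial for $\tau<2R$. There are at most $\log_2T$ plans, and each contributes $2sD_s+r\le4wR+2R$ in Lemma 2(b). The default actions contribute at most $4wR(1+\ln T)$. The total is $O(wR\log T)$, as required. ∎

### A.3 Proof of Theorem 3

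We use three published results.

- **Independent sets [12, 22].** For every $\delta>0$ there is a polynomial-time map from Boolean formulas to graphs $H$ with the following property. If $H$ has $v$ vertices, then $\alpha(H)\ge v^{1-\delta}$ when the formula is satisfiable, and $\alpha(H)\le v^\delta$ otherwise.
- **Unique solutions [20].** Suppose a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every formula that has exactly one. Then $\mathrm{NP}=\mathrm{RP}$.
- **Exp3-SET [2].** On an undirected graph with all self-loops, at most $k$ nodes and independence number at most $\alpha$, this algorithm has regret $O(\sqrt{\alpha L\ln k})$ over any number $L$ of rounds.

We first describe the schedules and prove three lemmas. Let $B,W,n$ be positive integers, let $T\ge(B+1)W$, and let $H_1,\ldots,H_{2W}$ be undirected graphs on $[n]$. The actions are the triples
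$$(b,h,u)\in[B]\times[2W]\times[n].$$
We call $b$ the *block* of the action and $h$ its *group*. The schedule $\mathbf G(H_1,\ldots,H_{2W})$ contains all self-loops and has three phases.

1. In the *pilot phase*, of $W$ rounds, two actions are adjacent exactly when they are in the same group.
2. In the *main phase*, of $BW$ rounds, distinct actions $(b,h,u)$ and $(b',h',u')$ are adjacent exactly when $b=b'$ and either $h\ne h'$ or $\{u,u'\}$ is an edge of $H_h$.
3. In the remaining rounds, the graph is complete.

**Lemma 3.** *If $\alpha(H_h)\le a$ for all groups $h$ except possibly one group $h^*$, then*
$$R^*(\mathbf G)=O\Big(W+B\sqrt{aW\ln k}+\sqrt{T\ln k}\Big).$$

*Proof.* During the pilot, play any action of group $h^*$. This costs at most $W$ and gives $W$ observations of every action in the group. Let $j^\circ$ be the one with the highest empirical mean. By the maximal inequality for sub-Gaussian variables, its mean falls short of the best mean in the group by at most $\sqrt{2\ln(2k)/W}$ in expectation.

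In the main phase, run Exp3-SET on $j^\circ$ together with all actions outside group $h^*$. Discarding the rest of that group costs at most $BW\sqrt{2\ln(2k)/W}$. Within one block, an independent set lies in a single group. The graph on the retained actions therefore has independence number at most $Ba+1$, and Exp3-SET incurs regret $O(\sqrt{Ba\cdot BW\ln k})$.

In the last phase, restart Exp3-SET on all actions, at a cost of $O(\sqrt{T\ln k})$. ∎

The *null run* of a learner is its execution on the pilot phase of $\mathbf G$, with every observed reward reported as $0$. It visits at most $W$ groups.

**Lemma 4.** *Suppose that $\alpha(H_{h^*})\ge4W^{1/3}$. If the null run of $\mathcal A$ avoids group $h^*$ with probability $p$, then*
$$\mathrm{Reg}(\mathcal A,\mathbf G)\ge\frac p{16}\,BW^{2/3}.$$

*Proof.* Set $\eta=W^{-1/3}/4$ and $L=BW$. Let $I$ be an independent set of $H_{h^*}$ with $|I|\ge1/\eta$. Call the actions in $S=[B]\times\{h^*\}\times I$ *candidates*, and draw $J$ uniformly from $S$. Candidates receive independent Bernoulli rewards, with mean $1/2+\eta$ for $J$ and mean $1/2$ otherwise. All other actions receive reward $0$.

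During the pilot, the learner sees only zeros until it first plays in group $h^*$. Thus the event that it avoids this group depends only on its internal randomness, and has probability $p$. Condition on this event. Then $J$ is still uniform, and the learner enters the main phase with no information about it. We show that its expected regret in that phase is at least $\eta L/4=BW^{2/3}/16$.

In the main phase, playing a candidate reveals no other candidate. Playing a non-candidate costs at least $1/2$, and reveals only candidates from its own block. Consider the truncated learner that halts just before exceeding $\eta L$ plays of non-candidates. Let $E_j$ be the event that it plays candidate $j$ more than $L/2$ times.

If $E_J$ fails, then the original learner either plays more than $\eta L$ non-candidates, or spends at least $L/2$ rounds on actions other than $J$. In both cases it pays at least $\eta L/2$. It thus suffices to show that $E_J$ has probability at most $1/2$.

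Let $\mathbb P_j$ be the law of the truncated history given $J=j$, and let $\mathbb P_0$ be its law when all candidates have mean $1/2$. The events $E_j$ are disjoint, so the average of $\mathbb P_0(E_j)$ over $j\in S$ is at most $1/|S|\le1/4$. Counting observations of candidates gives
$$\frac1{|S|}\sum_{j\in S}\mathbb E_0O_j\le\frac{L+\eta L|I|}{B|I|}\le2\eta W.$$
By (2) and Jensen's inequality,
$$\frac1{|S|}\sum_{j\in S}\mathbb P_j(E_j)\le\frac14+\eta\sqrt{4\eta W}=\frac12.$$
The worst-case regret is at least the average over $J$, and the lemma follows. ∎

The last lemma lets us prescribe the number of vertices in the independent set reduction.

**Lemma 5.** *For every $\delta\in(0,1)$ there is a polynomial $Q$ with the following property. Given a formula $\psi$ and an integer $n\ge Q(|\psi|)$, one can construct in time polynomial in $n$ a graph $H$ on $[n]$ such that $\alpha(H)\ge n^{1-\delta}$ if $\psi$ is satisfiable, and $\alpha(H)\le n^\delta$ otherwise.*

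*Proof.* Apply the reduction of [22] with parameter $\delta/2$, obtaining a graph on $v\ge2$ vertices. Choose $Q$ so that $v\le n^{\delta/2}$. Let $d$ be the largest integer with $v^d\le n$, so that $v^d\ge n^{1-\delta/2}$. Take the $d$-th lexicographic power of the graph, which raises both its size and its independence number to the power $d$. Then add $n-v^d$ vertices adjacent to all others, which leaves the independence number unchanged. It is at least $n^{(1-\delta/2)^2}\ge n^{1-\delta}$ in the satisfiable case, and at most $n^{\delta/2}$ otherwise. ∎

*Proof of Theorem 3.* Let $\mathcal A$ be the assumed learner. Choose a rational $\theta'\in(1/2,\theta)$ with $\varphi(\theta')\ge\varphi(\theta)-\epsilon/2$, and a positive rational $\delta<\min\{\theta-\theta',1/9\}$. Put
$$\omega=\min\{\theta',\,2-2\theta'\}\in(0,2/3],$$
so that $\varphi(\theta')=\theta'+\omega/6$. For large $T$, set
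$$W=\lfloor T^\omega\rfloor,\qquad B=\big\lfloor\tfrac12T^{\theta'-\omega/2}\big\rfloor,\qquad n=\big\lceil(4W^{1/3})^{1/(1-\delta)}\big\rceil.$$
All three grow polynomially in $T$. Since $\theta'+\omega/2\le1$, we have $(B+1)W\le T$, so the schedules are well defined.

The number of actions is
$$k=2BWn=O\big(T^{\theta'+\omega/2+\omega/(3(1-\delta))}\big).$$
The exponent is at most $1+2/(9(1-\delta))<5/4$. It is also at most $11\theta'/6+\delta<11\theta/6$. Thus for large $T$ we have $k\le T^{5/4}$, and $k\le T$ if $\theta\le6/11$.

Suppose now that $\alpha(H_{h^*})\ge n^{1-\delta}$ for one group $h^*$, and $\alpha(H_h)\le n^\delta$ for all others. Since $W\le T^{\theta'}$, $B\sqrt W\le T^{\theta'}$ and $n\le T$, Lemma 3 gives
$$R^*(\mathbf G)=O\big(T^{\theta'+\delta/2}\sqrt{\ln T}\big),$$
which is at most $T^\theta$ for large $T$. The guarantee of $\mathcal A$ therefore applies. On the other hand, $n^{1-\delta}\ge4W^{1/3}$ and $BW^{2/3}=\Omega(T^{\varphi(\theta')})$. By Lemma 4,
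$$\Pr\big(\text{the null run avoids }h^*\big)=O\big(T^{\varphi(\theta)-\epsilon-\varphi(\theta')}\big)=O(T^{-\epsilon/2}).\tag{9}$$

Let $\psi$ be a formula on $m$ variables with exactly one satisfying assignment. Take $T$ to be a sufficiently large polynomial in $|\psi|$. Then Lemma 5 applies to every restriction of $\psi$, and the probability in (9) is at most $1/(2m)$.

We maintain a list of at most $W$ distinct prefixes of assignments, all of the same length. Start with the empty prefix, and repeat the following $m$ times.

1. Extend each prefix by one bit in both ways, obtaining at most $2W$ prefixes.
2. For each of them, restrict $\psi$ accordingly and construct a graph on $[n]$ by Lemma 5. Add complete graphs if needed, to obtain $H_1,\ldots,H_{2W}$.
3. Perform the null run of $\mathcal A$ on $\mathbf G(H_1,\ldots,H_{2W})$ with fresh randomness. Keep the prefixes whose groups it visits.

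At the end, test each of the at most $W$ assignments on the list. The whole procedure takes polynomial time.

Suppose that at the start of an iteration the list contains a prefix of the satisfying assignment. By uniqueness, exactly one of the restricted formulas is satisfiable, so (9) applies. The correct extension is therefore kept with probability at least $1-1/(2m)$. By a union bound, the procedure finds the satisfying assignment with probability at least $1/2$. Hence $\mathrm{NP}=\mathrm{RP}$. ∎
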